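# ON THE LARGEST FACETS OF THE QUADRATIC BOOLEAN PROBLEM POLYTOPE

Claude

*Autonomous unpublished manuscript*

We determine, for all sufficiently large $n$, how many vertices a facet of the quadratic boolean problem polytope in $n$ variables can have if it is not a zero-lifting. The maximum is $\binom{n+1}{\lfloor n/2\rfloor}$, and up to symmetry exactly one facet attains it. We also show, for every $n$, that a facet containing a fraction $\varepsilon$ of all vertices involves at most $8/(\pi\varepsilon^2)+O(\varepsilon^{-8/5})$ variables. The constant $8/\pi$ is best possible.

## I. Introduction

The quadratic boolean problem polytope (QBP-polytope), studied by Isachenko [10], is the convex hull $\mathrm{CH}(M_n)$ of the $2^n$ matrices in

$$M_n=\{Y\in\{-1,1\}^{n\times n}\mid y_{ij}=y_{ii}y_{jj},\ i\ne j\}.$$

It is affinely equivalent to the cut polytope on the node set $V=\{0,1,\dots,n\}$. Indeed, the substitution $y_{ii}=x_0x_i$, $y_{ij}=x_ix_j$ maps $\{-1,1\}^V$ two-to-one onto $M_n$. It turns the slack of a linear inequality into a function

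$$f(x)=w+\sum_{0\le i<j\le n}w_{ij}x_ix_j .$$

We call such a function a *form*, and write $W=(w_{ij})$ for its symmetric matrix with zero diagonal. The form is *valid* if $f\ge0$ on the cube. Its zeros are its *roots*, and $\mu=\mu(f)$ is their density in the cube. The face defined by $f$ has $2^n\mu$ vertices. A nonzero valid form defines a facet if and only if every form vanishing at its roots is a multiple of it. Permutations of $V$ and *switchings* $x_i\mapsto-x_i$ are symmetries of the polytope.

The *support graph* of $f$ has node set $V$ and an edge $ij$ whenever $w_{ij}\neq0$. Adding isolated nodes is called *zero-lifting*. It does not change $\mu$. The following facts are known.

PROPOSITION 1.1 ([6]; cf. [10, Theorem 3.1]). *For $n\ge2$, a zero-lifting of a facet of $\mathrm{CH}(M_n)$ is a facet.*

PROPOSITION 1.2 (A. Deza and M. Deza [5]). *For $n\ge2$, a facet of $\mathrm{CH}(M_n)$ contains at most three quarters of the vertices. The triangle facets attain this bound.*

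Call a facet *primitive* if its support graph has no isolated node. Deleting isolated nodes preserves the facet criterion, so every facet is a zero-lifting of a primitive one. A facet is *hypermetric* if it is defined by $(\sum b_ix_i)^2-1$, where the $b_i$ are integers with odd sum. The facets in [10, Theorem 3.3] are, up to symmetry, the case $b=n-3$ of the hypermetric inequality

$$b\sum_{i}y_{ii}-\sum_{i<j}y_{ij}\le (n+b^2-1)/2,\qquad b\equiv n+1 \pmod 2. \tag{1}$$

They are primitive for $n\ge4$ and have $n(n+1)/2$ vertices, the least possible number. The other facets exhibited in [10] are lifted triangles, which contain a constant fraction of the vertices.

We ask how large a facet can be without the help of lifting. For large $n$ we show that the largest primitive facet is (1) with $b\in\{1,2\}$, and that every primitive facet with at least 95% as many vertices is hypermetric. We know of no earlier result implying even that $\mu\to0$ for primitive facets as $n\to\infty$.

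The closest work concerns the quadratic Littlewood–Offord problem. Kwan and Sauermann [11] proved that a quadratic polynomial vanishes on a fraction $O(m^{-1/2})$ of the cube if its value cannot be determined by fixing fewer than $m$ variables; see [8] for higher degrees. They also mention the polynomial vanishing on two middle layers as a possible extremal example. Their hypothesis is not implied by primitivity. We construct primitive facets whose forms vanish identically once $O(\log n)$ variables are fixed, and for these [11] gives only $\mu=O((\log n)^{-1/2})$. The facet property must also be used in an essential way: the valid form $\sum_{j=2}^n(1+x_0x_1+x_0x_j+x_1x_j)$ has no isolated node and has $\mu\ge1/2$.

We need two classical tools. Order the cube coordinatewise, let $|u|$ be the number of entries $+1$ in $u$, and put $\beta_m=2^{-m}\binom m{\lfloor m/2\rfloor}$. The sequence $\beta_m$ is nonincreasing, is at most $\sqrt{2/(\pi m)}$, and is asymptotic to this bound.

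PROPOSITION 1.3 (Erdős [7], Lubell [12]). *If $Z\subseteq\{-1,1\}^m$ meets every chain in at most $k$ points, then $\sum_{u\in Z}\binom m{|u|}^{-1}\le k$. In particular, $Z$ has density at most $k\beta_m$. If at least $m$ of the real vectors $v_i$ are nonzero, then $\sum x_iv_i$ takes any given value with probability at most $\beta_m$.*

PROPOSITION 1.4 (Halász [9]; see also [11]). *Fix $d$. If the real vectors $v_i$ include $t\ge1$ disjoint linearly independent $d$-tuples, then $\sum x_iv_i$ takes any given value with probability $O(t^{-d/2})$.*

Here and below, random signs are independent and uniform. We use only $d\le3$, so all implied constants are absolute.

Section II describes valid inequalities with many roots. Section III brings in the facet property and proves the main theorems. Section IV gives examples showing the limits of these results. For background on cut polytopes see [6].

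## II. Valid inequalities with many roots

The method of this section is decoupling [4]. The separate treatment of high and low rank, and the idea of decoupling repeatedly, come from [3, 11]. Validity allows a particularly simple version.

Fix a valid form $f$ with $\mu>0$. For $S\subseteq V$ put

$$Q_S(x)=\sum_{i<j,\ i,j\in S}w_{ij}x_ix_j.$$

Let $e(S)$ be the minimum of $Q_S$, let $G(S)\subseteq\{-1,1\}^S$ be its set of minimizers, and let $\gamma(S)$ be the density of $G(S)$. Thus $\gamma(V)=\mu$.

Let $S_1,\dots,S_k$ be a partition of $S$, with empty parts allowed. Choose $x^h\in G(S_h)$ and extend these vectors by zeros. The mean of $Q_S(\sum_h\sigma_hx^h)$ over all signs $\sigma_h$ is $\sum_he(S_h)$. Hence $e(S)\le\sum_he(S_h)$. We call the partition *tight* if equality holds. In that case $Q_S(\sum_h\sigma_hx^h)$ does not depend on $\sigma$, so

$$(x^h)^TWx^{h'}=0\qquad\text{for all }h\ne h',\ x^h\in G(S_h),\ x^{h'}\in G(S_{h'}). \tag{2}$$

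PROPOSITION 2.1. *Let $k$ be a power of two, and assign the nodes independently and uniformly to $S_1,\dots,S_k$. Then*

$$\mu^k\le \mathbf E\Big[\mathbf 1_{\rm tight}\prod_{h=1}^k\gamma(S_h)\Big].$$

*Proof.* Let $S\subseteq V$, and let $x,x'$ be independent random points of $\{-1,1\}^S$. Let $S_1$ and $S_2$ be the sets where they agree and disagree. This partition is uniform and independent of $x$. If $x,x'\in G(S)$, then

$$2e(S)=Q_S(x)+Q_S(x')=2Q_{S_1}(x)+2Q_{S_2}(x)\ge2e(S_1)+2e(S_2).$$

So the partition is tight and $x$ restricts to a minimizer on both parts. Therefore

$$\gamma(S)^2\le\mathbf E[\mathbf 1_{\rm tight}\,\gamma(S_1)\gamma(S_2)].$$

To pass from $k$ to $2k$, square the inequality for $k$, use $(\mathbf EZ)^2\le\mathbf EZ^2$, and apply the last inequality to each part. Splitting the parts of a tight partition tightly gives a tight partition. ∎

PROPOSITION 2.2. *Let $T\subseteq V$.*

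(a) *Suppose $w_{ij}>0$ for all distinct $i,j\in T$. Then two comparable roots that agree outside $T$ differ in at most one coordinate. Consequently $\mu\le2\beta_{|T|}$.*

(b) *Suppose $w_{ij}\le0$ for all $i,j\in T$, and the support graph has $t$ disjoint edges in $T$. Then $\mu^2\le(7/8)^t$.*

*Proof.* Let $x,x'$ agree outside $T$, and put $D=\{i\mid x_i>x'_i\}$, $D'=\{i\mid x_i<x'_i\}$. Then

$$f(x\vee x')+f(x\wedge x')-f(x)-f(x')=4\sum_{i\in D,\ j\in D'}w_{ij}. \tag{3}$$

(a) Two comparable roots differing in at least two coordinates can be written as $x\wedge x'$ and $x\vee x'$ with $D,D'$ nonempty. The left side of (3) is then nonpositive and the right side is positive, a contradiction. For the bound on $\mu$, fix the coordinates outside $T$ and apply Proposition 1.3.

(b) Fix the coordinates outside $T$ so that the conditional density of roots is at least $\mu$. Choose $x,x'$ independently in this subcube. If both are roots, then by (3) no edge joins $D$ to $D'$. Each of the $t$ given edges joins $D$ to $D'$ with probability $1/8$, independently of the others. ∎

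THEOREM 2.1. *Let $f$ be a valid form with $\mu>0$. After a switching, there is a partition $V=U\cup I\cup X$ such that*

- *$w_{ij}>0$ for all distinct $i,j\in U$, and $|U|\le 8/(\pi\mu^2)$;*
- *$I$ is a stable set of the support graph;*
- *$|X|=O(\mu^{-8/5})$.*

*Proof.* We move nodes to $X$ in four steps.

*Step 1.* Take a maximal family of pairs $(B,B')$ of triples of nodes such that all the triples are disjoint and each submatrix $W_{BB'}$ is nonsingular. Suppose it has $t\ge1$ members. Partition $V$ at random into $S_1,S_2$. By Chernoff's inequality, with probability at least $1-e^{-t/512}$ there are at least $t/128$ pairs with $B\subseteq S_1$ and $B'\subseteq S_2$.

Consider a tight partition with this property. Let $L_h$ be the linear span of $G(S_h)$, and let $\pi_h:\mathbf R^{S_h}\to\mathbf R^{S_h}/L_h$ be the quotient map. For each of these pairs put $d_1=\dim\pi_1(\mathbf R^B)$ and $d_2=\dim\pi_2(\mathbf R^{B'})$. By (2), the spaces $L_1\cap\mathbf R^B$ and $L_2\cap\mathbf R^{B'}$ are orthogonal under the nonsingular pairing $W_{BB'}$. Hence $(3-d_1)+(3-d_2)\le3$, that is, $d_1+d_2\ge3$.

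At least $t/2048$ pairs have the same $(d_1,d_2)$. Since $\pi_h$ vanishes on $G(S_h)$, Proposition 1.4, applied to the images of the unit vectors, gives $\gamma(S_h)=O(t^{-d_h/2})$. Proposition 2.1 now yields

$$\mu^2\le e^{-t/512}+O(t^{-3/2}).$$

So $t=O(\mu^{-4/3})$. Move all the triples to $X$, and call the remaining set $V_1$.

*Step 2.* Choose disjoint $B,B'\subseteq V_1$ of equal size, as large as possible, with $W_{BB'}$ nonsingular. By Step 1 this size is at most two. Move $B\cup B'$ to $X$, leaving a set $V_2$. For distinct $i,j\in V_2$ the matrix $W_{B\cup\{i\},B'\cup\{j\}}$ is singular, so

$$w_{ij}=W_{iB'}W_{BB'}^{-1}W_{Bj}.$$

The right side, read as zero when $B$ is empty, is also defined for $i=j$. It gives a symmetric matrix $H$ of rank at most two that agrees with $W$ off the diagonal on $V_2$.

*Step 3.* Suppose $H$ is semidefinite of rank two; otherwise skip this step. Then $H$ or $-H$ is the Gram matrix of vectors $v_i\in\mathbf R^2$. Take a maximal family of disjoint linearly independent pairs among them, and let $t$ be its size.

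Choose an assignment $z$ outside $V_2$ for which the conditional density of roots is at least $\mu$. Then $f'(u,x_*)=f(u,x_*z)$ is a valid form on $V_2\cup\{*\}$. It has $\mu(f')\ge\mu$ and the same coefficients as $f$ on $V_2$.

Apply Proposition 2.1 to $f'$ with $k=8$. With probability at least $1-8e^{-t/512}$, every part contains at least $t/128$ of the pairs. Consider a tight partition with this property. For each of the seven parts not containing $*$, take the span of the vectors $\sum_{i\in S_h}x_iv_i$ with $x\in G(S_h)$. By (2) these seven subspaces of the Euclidean plane are mutually orthogonal, so at least five are zero. For those five parts, Proposition 1.4 gives $\gamma(S_h)=O(1/t)$. Hence

$$\mu^8\le8e^{-t/512}+O(t^{-5}),$$

and $t=O(\mu^{-8/5})$. Move the pairs to $X$. On the remaining nodes $H$ has rank at most one.

*Step 4.* On the remaining set $V_3$, the quadratic form of $H$ is a product of two real linear forms. So there are reals $p_i,r_i$ with

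$$w_{ij}=p_ir_j+p_jr_i\qquad(i,j\in V_3,\ i\ne j).$$

Switching at $i$ negates $(p_i,r_i)$. Put $U=\{i\in V_3\mid p_ir_i>0\}$ and $T=V_3\setminus U$. Switch so that $p_i,r_i>0$ on $U$ and $p_i\ge0\ge r_i$ on $T$.

Proposition 2.2(a) gives $\mu\le2\beta_{|U|}$, hence $|U|\le8/(\pi\mu^2)$. By Proposition 2.2(b), a maximal matching in $T$ has $O(\log(1/\mu))$ edges. Move its nodes to $X$. The rest of $T$ is a stable set $I$. ∎

## III. Large facets of the QBP-polytope

For a general valid form, the set $I$ can be arbitrarily large while $\mu\ge1/2$. We first show that this cannot happen for a primitive facet. The argument packs translates of a set in the cube, and is analogous to the classical count of the facets of a Voronoi cell by cosets modulo 2.

PROPOSITION 3.1. *Let $f$ define a primitive facet, and let $J$ be a stable set of its support graph. Suppose that a fraction $\alpha>0$ of the assignments to $V\setminus J$ make $f$ vanish identically in the remaining variables. Then $|J|\le1/\alpha-1$.*

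*Proof.* Write

$$f=g(z)+\sum_{j\in J}x_j\ell_j(z),\qquad z\in\{-1,1\}^{V\setminus J}, \tag{4}$$

where $g$ is a form and the $\ell_j$ are nonzero homogeneous linear functions. Validity means that $g\ge\sum_j|\ell_j|$. Put

$$A=\{z\mid g(z)=0\},\qquad T=\Big\{z\ \Big|\ g(z)=\sum_j|\ell_j(z)|\Big\},\qquad \lambda(z)=(|\ell_j(z)|)_{j\in J}.$$

The set $A$ has density $\alpha$ and lies in $T$, and $\lambda=0$ on $A$.

Multiply points of the cube coordinatewise. We claim that if $z,z'\in T$ and the sets $zA$, $z'A$ meet, then $\lambda(z)=\lambda(z')$.

Let $za=z'a'$ with $a,a'\in A$. Then $z,z'$ differ in the same coordinates as $a,a'$, so we may write

$$z=(u,v),\quad z'=(-u,v),\quad a=(u',v'),\quad a'=(-u',v').$$

From $\ell_j(a)=\ell_j(a')=0$ we get $\ell_j(u',0)=\ell_j(0,v')=0$. Put $p_j=\ell_j(u,0)$ and $q_j=\ell_j(0,v)$. The expression $g(u,v)+g(-u,v)$ is a function of $u$ plus a function of $v$. Therefore

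$$g(z)+g(z')+g(a)+g(a')=g(u,v')+g(-u,v')+g(u',v)+g(-u',v).$$

The left side equals

$$\sum_j(|p_j+q_j|+|p_j-q_j|)=2\sum_j\max(|p_j|,|q_j|).$$

By validity, the right side is at least $2\sum_j(|p_j|+|q_j|)$. Hence $p_jq_j=0$ for every $j$. This gives $|\ell_j(z)|=|\ell_j(z')|$ and proves the claim.

Thus points of $T$ with different values of $\lambda$ give disjoint translates of $A$. So $\lambda$ takes at most $1/\alpha-1$ nonzero values on $T$. If $|J|>1/\alpha-1$, some nonzero $c\in\mathbf R^J$ is orthogonal to all of them.

At a root of $f$ we have $z\in T$ and $x_j\ell_j(z)=-|\ell_j(z)|$ for all $j$. So the nonzero form $\sum_jc_jx_j\ell_j(z)$ vanishes at every root. Its mean is zero and the mean of $f$ is positive, so it is not a multiple of $f$. This contradicts the facet criterion. ∎

THEOREM 3.1. *Let $f$ define a primitive facet, and put $k=\lceil\log_2(2/\mu)\rceil$. Every stable set $I$ of its support graph has $|I|<8k/\mu$.*

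*Proof.* Write $f$ as in (4), with $I$ in place of $J$. At a root, $x_j$ is determined by $z$ whenever $\ell_j(z)\ne0$. So the roots at which at least $k$ of the $\ell_j(z)$ are nonzero have density at most $2^{-k}\le\mu/2$.

Split $I$ into $2k$ parts, each of size at least $\lfloor|I|/(2k)\rfloor$. At each of the other roots, the $\ell_j(z)$ vanish throughout more than half of the parts. Hence, for some part $J$, the roots with $\ell_j(z)=0$ for all $j\in J$ have density at least $\mu/4$. These points remain roots when their coordinates in $J$ are changed arbitrarily. Proposition 3.1 gives $\lfloor|I|/(2k)\rfloor\le4/\mu-1$, and the theorem follows. ∎

THEOREM 3.2. *A facet of $\mathrm{CH}(M_n)$ with at least $\varepsilon2^n$ vertices is a zero-lifting of a primitive facet on at most*

$$\frac{8}{\pi\varepsilon^2}+O(\varepsilon^{-8/5})$$

*nodes. In particular, for each $\varepsilon>0$ there are only finitely many such facets up to symmetry and zero-lifting.*

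*Proof.* Delete the isolated nodes and apply Theorem 2.1. By Theorem 3.1, $|I|=O(\mu^{-1}\log(2/\mu))=O(\mu^{-8/5})$. Add the bounds for $U$, $I$ and $X$, and use $\mu\ge\varepsilon$. ∎

The next proposition is known [2, 6, 13]. We include its short proof.

PROPOSITION 3.2. *Let $1\le k\le n-2$ and $b=n-2k-1$. Then (1) defines a facet with $\binom{n+1}{k+1}$ vertices, which is primitive if $b\ne0$.*

*Proof.* Twice the slack of (1) is $(x_1+\dots+x_n-bx_0)^2-1$, which is valid by parity. Put $x_0=1$ and identify $x$ with the set of its negative coordinates. The roots are the sets of size $k$ or $k+1$.

Let $g$ be a quadratic polynomial in the corresponding 0/1 variables that vanishes on these sets. For distinct $i,j,l$, choose a $(k-1)$-set $R$ avoiding them. The equation

$$g(R\cup\{i,l\})-g(R\cup\{j,l\})-g(R\cup\{i\})+g(R\cup\{j\})=0$$

says that the coefficients at $il$ and $jl$ agree. So all quadratic coefficients agree. Then $g(R\cup\{i\})=g(R\cup\{j\})$ shows that all linear coefficients agree. Thus $g$ is a polynomial of degree at most two in the size of the set, with zeros $k$ and $k+1$. It is therefore unique up to a factor. ∎

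For $n\ge4$ take $k=\lfloor n/2\rfloor-1$. Then $b=1$ for even $n$ and $b=2$ for odd $n$. We obtain a primitive facet with

$$\binom{n+1}{\lfloor n/2\rfloor}=(2+o(1))\beta_n2^n=(1+o(1))\sqrt{\frac8{\pi n}}\;2^n$$

vertices. So the constant $8/\pi$ in Theorem 3.2 cannot be lowered. To obtain the exact maximum we need one more linear estimate.

PROPOSITION 3.3. *Suppose that the vectors $v_i$ span $\mathbf R^2$ and at least $m$ of them are nonzero. Then $\sum x_iv_i$ takes any given value with probability at most $(1/2+o(1))\beta_m$, uniformly as $m\to\infty$.*

*Proof.* Take a maximal family of disjoint independent pairs. If it has at least $m^{2/3}$ members, Proposition 1.4 gives the bound $O(m^{-2/3})$.

Otherwise a line $L$ through the origin contains at least $m-2m^{2/3}$ nonzero vectors, and some vector lies outside $L$. The signs of the vectors outside $L$ give the required sum modulo $L$ with probability at most $1/2$. Condition on these signs and apply Proposition 1.3 to the vectors in $L$. ∎

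THEOREM 3.3. *For all sufficiently large $n$, every primitive facet of $\mathrm{CH}(M_n)$ with at least $0.95\binom{n+1}{\lfloor n/2\rfloor}$ vertices is hypermetric.*

*Proof.* Let $f$ define such a facet, so that $\mu\ge(1.9-o(1))\beta_n$. Switch and choose $U$ as in Theorem 2.1. By Theorems 2.1 and 3.1, $m=|U|=n-O(n^{4/5})$. Write $\beta=\beta_m$ and $\mu=\theta\beta$. Then $1.9-o(1)\le\theta\le2$.

For $i\in U$, let $E_i$ be the set of roots that remain roots when $x_i$ is negated. Let $d(x)$ be the number of $i\in U$ with $x\in E_i$. We estimate the first two moments of $d$.

*Step 1: the first moment.* Fix the coordinates outside $U$ and regard the roots as points $u\in\{-1,1\}^U$. Write $d=d^++d^-$, counting upward and downward changes separately. Call $u$ *balanced* if $\big||u|-m/2\big|\le m^{2/3}$.

A random maximal chain passes through a balanced root $u$, and next through a non-root, with probability

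$$\binom m{|u|}^{-1}\Big(1-\frac{d^+(u)}{m-|u|}\Big).$$

By Proposition 2.2(a), these events are disjoint for distinct roots. The same holds for chains read downwards. Summing over balanced roots gives

$$\sum_u\Big(1-\frac{d^+(u)}{m-|u|}\Big)\le2^m\beta,\qquad \sum_u\Big(1-\frac{d^-(u)}{|u|}\Big)\le2^m\beta .$$

Both denominators are $(1/2+o(1))m$, and the unbalanced points have density $o(\beta)$. Average the two inequalities, and then average over the coordinates outside $U$. We obtain $\mu-o(\beta)-(1+o(1))\mathbf Ed/m\le\beta$, that is,

$$\mathbf Ed\ge(\theta-1-o(1))\beta m. \tag{5}$$

*Step 2: the second moment.* Call $i,j\in U$ *twins* if exchanging $x_i$ and $x_j$ preserves $f$. This is an equivalence relation. For $i\ne j$ it means that $w_{ik}=w_{jk}$ for all $k\in V\setminus\{i,j\}$.

Let $i\ne j$ and $x\in E_i\cap E_j$. Then $x_i=x_j$, since otherwise negating $x_i$ and negating $x_j$ would give two comparable roots differing in two coordinates. Also $\sum_kw_{ik}x_k=\sum_kw_{jk}x_k=0$. Hence

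$$\sum_{k\ne i,j}x_k\,(w_{ik},w_{jk})=-w_{ij}x_i\,(1,1). \tag{6}$$

At least $m-2$ of the vectors on the left are nonzero. Since $x_i=x_j$ has probability $1/2$, Proposition 1.3 gives $\Pr(E_i\cap E_j)\le(1/2+o(1))\beta$.

If $i,j$ are not twins, some vector on the left of (6) is not parallel to $(1,1)$. The right side is a nonzero multiple of $(1,1)$. So either (6) has no solution or the vectors span $\mathbf R^2$. Proposition 3.3 then improves the bound to $(1/4+o(1))\beta$.

Let $\tau$ be the proportion of twins among the pairs of distinct nodes of $U$. Since $\mathbf Ed\le m\mu=o(m^2\beta)$,

$$\mathbf Ed^2=\mathbf Ed+\sum_{i\ne j}\Pr(E_i\cap E_j)\le\Big(\frac{1+\tau}4+o(1)\Big)\beta m^2 .$$

The function $d$ vanishes off the roots, so $(\mathbf Ed)^2\le\mu\,\mathbf Ed^2$. Together with (5), this gives

$$\frac{1+\tau}4\ge\frac{(\theta-1)^2}{\theta}-o(1)\ge\frac{0.81}{1.9}-o(1).$$

Hence $\tau\ge0.705-o(1)$. For large $n$ there is therefore a class $C$ of twins of size $c\ge0.7m$.

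*Step 3: the form $f$.* Put $s=\sum_{i\in C}x_i$, and let $z$ denote the other variables. The coefficients inside $C$ are equal and positive. After scaling $f$ and completing the square, we have

$$f=(s+t(z))^2-h(z),$$

where $t$ is homogeneous linear and $h$ is a form.

For fixed $z$, this function is strictly convex in $s$ and nonnegative on $\{-c,-c+2,\dots,c\}$. So it vanishes at no more than two of these values, and two such values must be consecutive. Call $z$ *double* if there are two. In that case $s+t(z)=\pm1$ at the two values, so $t(z)\in c+1+2\mathbf Z$. Each value of $s$ has probability at most $\beta_c$.

If at most half of the assignments $z$ are double, then $\mu\le\frac32\beta_c$.

Suppose that more than half are double. For each coordinate of $z$ there are then two double assignments differing only in that coordinate. Hence all coefficients of $t$ are integers, and $s+t(z)$ is always odd. If $h\equiv1$, the facet is hypermetric.

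If $h\not\equiv1$, then $h(z)=1$ for at most three quarters of the assignments, because a nonzero multilinear polynomial of degree at most two is nonzero on at least a quarter of the cube. A root with $h(z)\ne1$ has $|s+t(z)|\ge3$. It must have $s=\pm c$, since otherwise changing $s$ by $2$ in the suitable direction would make $f$ negative.

So, whenever the facet is not hypermetric,

$$\mu\le\tfrac32\beta_c+2^{1-c}\le\Big(\frac{1.5}{\sqrt{0.7}}+o(1)\Big)\beta<1.8\,\beta$$

for large $n$. This contradicts $\theta\ge1.9-o(1)$. ∎

THEOREM 3.4. *For all sufficiently large $n$, a primitive facet of $\mathrm{CH}(M_n)$ has at most*

$$\binom{n+1}{\lfloor n/2\rfloor}$$

*vertices. Up to switching and permutation, equality holds exactly for the facet (1) with $b=1$ if $n$ is even and $b=2$ if $n$ is odd.*

*Proof.* Proposition 3.2 shows that these facets attain the bound. By Theorem 3.3, it remains to consider $f=(\sum b_ix_i)^2-1$ with integers $b_i$ of odd sum. By primitivity and switching we may assume that all $b_i\ge1$.

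Let $n$ be even. The roots meet every chain of $\{-1,1\}^{n+1}$ at most twice. By Proposition 1.3 there are at most $2\binom{n+1}{n/2}$ of them, which gives the bound. Equality forces the roots to be exactly the two middle layers. Then $\sum b_ix_i=1$ throughout the upper one, so all $b_i$ equal $1$.

Let $n$ be odd. Some $b_i$ is even, say $b_0\ge2$. Setting $x_0=1$ identifies the vertices of the facet with the points of $\{-1,1\}^n$ at which $\sum_{i\ge1}b_ix_i=-b_0\pm1$. These points and their negatives form a set of twice the size, on which the sum takes the four distinct values

$$-b_0-1,\quad -b_0+1,\quad b_0-1,\quad b_0+1.$$

This set meets every chain at most four times. By Proposition 1.3 its size is at most that of the four middle layers, namely $2\binom{n+1}{(n-1)/2}$. This gives the bound.

Equality forces the set to consist of those four layers, with the four values taken on them in order. So $b_1=\dots=b_n$, $b_1=b_0-1$ and $3b_1=b_0+1$. Hence $b_1=1$ and $b_0=2$. ∎

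## IV. Two further classes of facets

We now construct primitive facets with a prescribed stable set. The use of one auxiliary variable for each value of a linear function is familiar from the quadratization of symmetric functions [1].

Put $x_0=1$, so that forms become multilinear polynomials of degree at most two. We use variables $\xi\in\{0,1\}^k$, $\eta\in\{0,1\}$ and $\zeta\in\{-1,1\}^J$. Each 0/1 variable stands for $(1+x_i)/2$ at its own node $i$.

PROPOSITION 4.1. *Let $s=\sum_{i=1}^ka_i\xi_i$, where the $a_i$ are positive integers and $a_1=a_2=1$. Let $J$ be a nonempty interval of integers strictly between $0$ and $\sum a_i$, and put $J^+=\{\min J-1,\dots,\max J+1\}$. Suppose that, for each $j\in J$, every affine function of $\xi$ vanishing on $\{\xi\in\{0,1\}^k\mid s=j\}$ is a multiple of $s-j$.*

*Then, for $n=k+1+|J|$, there is a primitive facet of $\mathrm{CH}(M_n)$ whose form has no terms $\zeta_i\zeta_j$ and vanishes at all points with*

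(i) *$\xi=0$ and $\eta=0$; or*

(ii) *$\eta=1$, $s\in J^+$, and $\zeta_j(s-j)\le0$ for all $j\in J$.*

*Proof.* On the integers, $\varphi(s)=\sum_{j\in J}|s-j|$ has second difference $2$ on $J$ and $0$ elsewhere. Let $P$ be the monic quadratic polynomial that agrees with $\varphi$ at $\min J-1$ and $\min J$. Then $P=\varphi$ on $J^+$, and $P\ge\varphi$ on all integers. Put

$$f_0=P(s)+(1-\eta)(Ks-P(0))+\sum_{j\in J}\zeta_j(s-j\eta).$$

For $\eta=1$ we have $f_0\ge P(s)-\varphi(s)\ge0$. For $\eta=0$ we have $f_0\ge P(s)-P(0)+(K-|J|)s$, which is nonnegative if $K$ is large. So $f_0$ is valid, and it vanishes at the points (i) and (ii).

By Farkas' lemma, $f_0$ is a positive combination of facet-defining forms, each of which vanishes at all roots of $f_0$. One of them, say $f$, depends on some $\zeta_j$. By (i),

$$f=g(\xi,\eta)+\sum_{j\in J}\zeta_j\ell_j(\xi,\eta),$$

with $\ell_j$ homogeneous linear in $(\xi,\eta)$.

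In (ii), the sign $\zeta_j$ is free when $s=j$. So $\ell_j(\xi,1)$ vanishes on that level, and the hypothesis gives $\ell_j=c_j(s-j\eta)$. By (ii) again,

$$g(\xi,1)=\sum_{j\in J}c_j|s-j|\qquad\text{whenever }s\in J^+. \tag{7}$$

Fix $j\in J$. Since $\xi_1-\xi_2$ is not a multiple of $s-j$, some point with $s=j$ has $\xi_1\ne\xi_2$. Varying $\xi_1,\xi_2$ gives four points with $s=j-1,j,j,j+1$. The alternating sum of (7) over them shows that the coefficient of $\xi_1\xi_2$ in $g$ is $2c_j$. So all $c_j$ are equal, and by the choice of $f$ they are nonzero.

In the original variables, $s-j\eta$ has coefficients $a_i/2$ and $-j/2$, and constant term $(\sum a_i-j)/2$. All of these are nonzero. So each node $\zeta_j$ is adjacent to every node outside the $\zeta$-nodes, including node $0$, and the facet is primitive. ∎

Fixing $k$ diagonal entries of $Y$ gives a face isomorphic to $\mathrm{CH}(M_{n-k})$, as in [10, Proposition 2.1]. The next theorem shows that a primitive facet can contain such a face with $k$ of order $\log n$, and that this order is optimal.

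THEOREM 4.1. (a) *If a primitive facet of $\mathrm{CH}(M_n)$ contains a face obtained by fixing $k$ diagonal entries, then $n\le2^k+k-1$.*

(b) *For every $r\ge1$ and $n=2^r+3r+1$, some primitive facet of $\mathrm{CH}(M_n)$ contains a face obtained by fixing $3r+1$ diagonal entries.*

*Proof.* (a) The $n-k$ free variables form a stable set. Proposition 3.1 applies to it with $\alpha\ge2^{-k}$.

(b) Take three copies of each of the weights $1,2,\dots,2^{r-1}$. Let $J$ consist of the $2^r$ consecutive integers $\sum_{i<r}d_i2^i$ with $d_i\in\{1,2\}$. Such an integer $j$ is attained by choosing $d_i$ of the copies of $2^i$ for each $i$.

Consider an affine function vanishing on the level $s=j$. Exchanging a chosen and an unchosen copy shows that the three copies of $2^i$ have a common coefficient $\alpha_i$. For $i<r-1$ we may also replace $(d_i,d_{i+1})$ by $(0,d_{i+1}+1)$ if $d_i=2$, or by $(3,d_{i+1}-1)$ if $d_i=1$, without changing $s$. Hence $\alpha_{i+1}=2\alpha_i$, and the function is a multiple of $s-j$.

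Proposition 4.1 now applies, and the points (i) form the required face. ∎

THEOREM 4.2. *As $n\to\infty$, the polytope $\mathrm{CH}(M_n)$ has a primitive facet that is not hypermetric and has at least $(3/8-o(1))\binom{n+1}{\lfloor n/2\rfloor}$ vertices.*

*Proof.* Take $k=n-3$, all $a_i=1$, and $J=\{j,j+1\}$ with $j=\lfloor k/2\rfloor$. Exchanging coordinates verifies the hypothesis of Proposition 4.1. The resulting facet has no term $\zeta_j\zeta_{j+1}$. A primitive hypermetric facet has a complete support graph, so this facet is not hypermetric.

The points (ii) have density

$$\tfrac12\big(\tfrac14+\tfrac12+\tfrac12+\tfrac14\big)(1+o(1))\beta_n=\big(\tfrac34+o(1)\big)\beta_n.$$

Since $2^{-n}\binom{n+1}{\lfloor n/2\rfloor}=(2+o(1))\beta_n$, the theorem follows. ∎

Thus the best constant in Theorem 3.3 lies between $3/8$ and $0.95$. We have not computed the threshold on $n$ in Theorem 3.4, and we do not know whether that theorem holds for every $n\ge4$.
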